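\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the broadcast capacity region of the\\
classical-quantum bidirectional relaying channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes exchange classical messages through a relay. In the second
phase of the protocol the relay broadcasts over a memoryless
classical-quantum channel, with a finite input alphabet and
finite-dimensional outputs, and each node knows the message meant for
the other. Boche, Cai, and Deppe determined the average-error capacity
region of this phase. We give a short proof of their theorem. The direct
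part uses only the weak law of large numbers and elementary facts about
sums of subspaces. It needs no square-root measurement, gentle
measurement lemma, Hayashi--Nagaoka inequality, or expurgation. It also
shows that the region of the broadcast phase is the same for maximal
error.
\end{abstract}

\section{Introduction}

In two-phase bidirectional relaying, two nodes first send their messages
to a relay. The relay decodes both and then broadcasts one signal, from
which each node has to recover the message it lacks. For classical
channels, the capacity region of the broadcast phase was found by
Oechtering, Schnurr, Bjelakovi\'c, and Boche \cite{OSBB}. Boche, Cai, and
Deppe \cite[Theorem 1]{BCD} found it for memoryless classical-quantum
channels with a finite input alphabet and finite-dimensional outputs.
This is also our setting.

The difficulty lies in the direct part, which contains the coding theorem
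of Holevo, Schumacher, and Westmoreland \cite{Ho98,SW}. The proof in
\cite{BCD} draws a random codebook, sandwiches each conditionally typical
projector between typical projectors of the average output, and forms a
square-root measurement. It controls the errors with the gentle
measurement lemma \cite{Wi99} and the Hayashi--Nagaoka inequality
\cite{HN}, and then discards half of each message set.

Other single-user techniques can be substituted into this scheme, but
they bring their own noncommutative estimates. Sen's analysis of
sequential decoding \cite{Sen} rests on a noncommutative union bound.
Cheng's three-line analysis of the pretty good measurement \cite{Ch}
rests on a trace inequality for that measurement and on the concavity of
$\tr(A+B-|A-B|)$. To reach the Holevo quantity it then needs a theorem on
quantum hypothesis testing, such as the inequality of \cite{Aud}.

We replace all of these estimates by one observation. Let the projector
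$Q$ describe the subspace that a receiver has already given to earlier
codewords, and let $\Pi$ be the typical projector of a new codeword. Let
$Q\vee\Pi$ project onto the sum of the two subspaces, and give the new
codeword the increment $D=(Q\vee\Pi)-Q$. A sum of subspaces contains each
summand, so $Q\vee\Pi\geq\Pi$, which means
\begin{equation}\label{key}
\id-D\ \leq\ (\id-\Pi)+Q .
\end{equation}
For a random word, the first term has small probability by typicality.
The second has small probability because the rank of $Q$ is small. We can
therefore choose the codewords one at a time, each of them good for both
receivers.

The closest earlier work is Winter's proof of the single-user theorem
\cite[Theorem 10]{Wi99}, which follows Feinstein's greedy method
\cite{Fe}. The greedy choice and the dimension count are taken from
there. So is the decoder: the projector $D$ equals the support of
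$(\id-Q)\Pi(\id-Q)$, which appears in \cite[Remark 11]{Wi99}. Winter
bounds its error through the gentle measurement lemma. Farkas \cite{Fa}
uses a related Gram--Schmidt decoder and a dimension count for random
codes. He first compresses to the typical subspace of the average output,
and he derives a quadratic estimate eigenvector by eigenvector. Sums of
typical subspaces also occur in the bisection decoder of Rosati and
Giovannetti \cite{RG}. Our contribution is the analysis by (\ref{key}),
which we have not seen in the literature, and its use for two receivers
at once. With it, no state is perturbed, no projector is compressed, and
no two projectors are ever multiplied in the direct part.

Since every codeword is chosen to be good, the code has small maximal
error. The maximal-error region was left open in \cite{BCD}. We obtain it
for the broadcast phase, and we make no such claim for the
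multiple-access phase. The converse is the standard argument with Fano's
inequality and Holevo's bound. An optional proposition at the end shows
that these two can be avoided as well.

\section{Basic definitions}

\subsection{The two phases}

Node~1 holds a message $m_2\in M_2$ and wants $m_1\in M_1$. Node~2 holds
$m_1$ and wants $m_2$. The first phase is a multiple-access problem,
whose average-error capacity region is known \cite{Wi01}. We study the
second phase, at the start of which the relay knows $m=(m_1,m_2)$.

\subsection{Notation and channel model}

All Hilbert spaces are finite-dimensional, all projectors are orthogonal,
and logarithms are to base 2. We write $\mathcal S(H)$ for the set of
density operators on $H$, and $S(\rho)=-\tr(\rho\log\rho)$. The projector
onto the eigenspaces of $\rho$ with eigenvalue greater than $\theta$ is
denoted by $\{\rho>\theta\}$. The \emph{join} $\Pi\vee\Pi'\vee\cdots$ of
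projectors is the projector onto the sum of their ranges. The empty join
is $0$.

In each channel use the relay sends a state $\phi_x$, where $x$ ranges
over a finite set $X$. (In \cite{BCD} these states are orthogonal; we do
not need this.) Node $k\in\{1,2\}$ receives the marginal
$W_k(x)\in\mathcal S(H_k)$ of the output of the broadcast channel. The
channel is memoryless, so a word $x^n\in X^n$ produces at node $k$ the
state
\[
W_k^{\otimes n}(x^n)=W_k(x_1)\otimes\cdots\otimes W_k(x_n).
\]
For a probability distribution $P$ on $X$ we put
\[
PW_k=\sum_xP(x)W_k(x),\qquad S(W_k|P)=\sum_xP(x)S(W_k(x)),
\]
and the Holevo quantity is $\chi(P;W_k)=S(PW_k)-S(W_k|P)$. It is
continuous in $P$, and it is concave in $P$ because $S$ is concave.

\subsection{Codes and error criteria}

Let $M_k=\{1,\dots,J_k\}$. An $(n,J_1,J_2)$ \emph{code} assigns to each
$m\in M_1\times M_2$ a word $w(m)\in X^n$ and positive semidefinite
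operators $D^{(k)}_m$ on $H_k^{\otimes n}$, $k=1,2$, such that
\begin{equation}\label{povm}
\sum_{m_1}D^{(1)}_{(m_1,m_2)}\leq\id\quad\text{for each }m_2,
\qquad
\sum_{m_2}D^{(2)}_{(m_1,m_2)}\leq\id\quad\text{for each }m_1 .
\end{equation}
Thus each node selects its measurement according to the message it holds.
The remainder of the identity counts as a decoding failure. The error
probability of node $k$ is
\[
e_k(m)=\tr\Bigl(W_k^{\otimes n}(w(m))\,\bigl(\id-D^{(k)}_m\bigr)\Bigr).
\]
We consider three criteria, each of which implies the next.
\begin{enumerate}
\item[(a)] \emph{Maximal error:} $e_k(m)\leq\varepsilon$ for all $m$ and
both $k$.
\item[(b)] \emph{Average error as in \cite{BCD}:} for each $m_2$ the mean
of $e_1$ over $m_1$ is at most $\varepsilon$, and for each $m_1$ the mean
of $e_2$ over $m_2$ is at most $\varepsilon$.
\item[(c)] \emph{Overall average error:} the means of $e_1$ and of $e_2$
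over all $m$ are at most $\varepsilon$.
\end{enumerate}
A pair $(R_1,R_2)$ of nonnegative numbers is \emph{achievable} under a
criterion if, for all $\varepsilon,\delta>0$ and all large $n$, some code
with $\frac1n\log J_k\geq R_k-\delta$, $k=1,2$, meets that criterion. The
\emph{capacity region} is the set of achievable pairs.

\section{The classical-quantum capacity region of the broadcast phase}

\begin{theorem}\label{main}
Let $X$ be finite, let $H_1,H_2$ be finite-dimensional, and let
$W_k:X\to\mathcal S(H_k)$ be the marginals of a memoryless broadcast
channel. Under each of the criteria (a), (b), and (c), the capacity
region of the broadcast phase is
\[
\mathcal R=\bigcup_P\bigl\{(R_1,R_2):\ 0\leq R_1\leq\chi(P;W_1),\ \
0\leq R_2\leq\chi(P;W_2)\bigr\},
\]
where $P$ ranges over the probability distributions on $X$.
\end{theorem}

In \cite{BCD} the bounds are written as
$\limsup_n\frac1n\chi(P^n;W_k^{\otimes n})$, with $P^n$ the product
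distribution. Entropy is additive on product states, so every term of
this sequence equals $\chi(P;W_k)$. Case (b) is therefore Theorem~1 of
\cite{BCD}.

\begin{proof}
It suffices to prove the converse under (c) and the direct part
under (a).

\medskip\noindent\emph{The converse:}\smallskip

We use three textbook facts (see \cite{Wil}). Let $U$ be uniform on
$\{1,\dots,J\}$, let $\hat U$ be the outcome of a measurement on a state
$\rho_U$, and let $e=\Pr\{\hat U\neq U\}$. Fano's inequality and Holevo's
bound \cite{Ho73} state that
\[
(1-e)\log J-1\ \leq\ I(U;\hat U)\ \leq\
S\Bigl(\frac1J\sum_u\rho_u\Bigr)-\frac1J\sum_uS(\rho_u).
\]
Subadditivity states that the entropy of a state is at most the sum of
the entropies of its marginals.

Take a code that meets (c). Fix $m_2$ and let $m_1$ be uniform. Let
$\bar e(m_2)$ be the mean of $e_1$, and let $P_{m_2,t}$ be the
distribution of the $t$-th letter of $w(m_1,m_2)$. Each codeword produces
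a product state, so the three facts give
\[
(1-\bar e(m_2))\log J_1-1\ \leq\ \sum_{t=1}^n\chi(P_{m_2,t};W_1).
\]
Let $\bar P$ be the distribution of letters in the whole codebook, which
is the mean of $P_{m_2,t}$ over $m_2$ and $t$. Averaging over $m_2$ and
using concavity, we obtain the case $k=1$ of
\[
(1-\varepsilon)\,\frac1n\log J_k-\frac1n\ \leq\ \chi(\bar P;W_k).
\]
The case $k=2$ follows by symmetry, with the same $\bar P$. For an
achievable pair, let $\varepsilon,\delta\to0$ and $n\to\infty$ along a
sequence of codes for which $\bar P$ converges to some $P$. Then
$R_k\leq\chi(P;W_k)$ for both $k$.

\medskip\noindent\emph{Preparations for the direct part:}\smallskip

For a state $\rho$, a number $\theta>0$, and an operator
$0\leq B\leq\id$, we have
\begin{equation}\label{elem}
\tr\{\rho>\theta\}\leq\frac1\theta,
\qquad
\tr(\rho B)\leq\tr\bigl(\rho\{\rho>\theta\}\bigr)+\theta\tr B .
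\end{equation}
The first inequality holds because the eigenvalues of $\rho$ sum to 1.
For the second, compute the trace in an eigenbasis of $\rho$, and note
that the diagonal entries of $B$ lie in $[0,1]$.

Fix $P$ and $\delta>0$, and let $\xi$ be a random word with distribution
$P^n$. For $k=1,2$ put
\[
J_k=\bigl\lceil2^{n(\chi(P;W_k)-3\delta)}\bigr\rceil,
\qquad
\Pi_k(x^n)=\bigl\{W_k^{\otimes n}(x^n)>2^{-n(S(W_k|P)+\delta)}\bigr\}.
\]
We construct $(n,J_1,J_2)$ codes whose maximal error tends to zero. The
next two steps are the usual typical-subspace estimates
(cf.\ \cite{Sch,Wi99}).

\medskip\noindent\emph{Errors of the first kind:}\smallskip

These occur when the output misses its own subspace. Their mean
probability is
\begin{equation}\label{first}
\alpha_k:=\E\tr\Bigl(W_k^{\otimes n}(\xi)\,\bigl(\id-\Pi_k(\xi)\bigr)\Bigr).
\end{equation}
Let $\lambda(y|x)$, $y=1,\dots,\dim H_k$, be the eigenvalues of $W_k(x)$.
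Draw independent pairs $(\xi_t,\eta_t)$ with distribution
$P(x)\lambda(y|x)$. The eigenvalues of a tensor product are the products
of the eigenvalues of the factors, so
\[
\alpha_k=\Pr\Bigl\{\frac1n\sum_{t=1}^n-\log\lambda(\eta_t|\xi_t)
\geq S(W_k|P)+\delta\Bigr\}.
\]
The summands are i.i.d.\ with mean $S(W_k|P)$. By the weak law of large
numbers, $\alpha_k\to0$ as $n\to\infty$.

\medskip\noindent\emph{Errors of the second kind:}\smallskip

These occur when the output falls into the space taken by other words.
Let $Q$ be a fixed join of at most $J_k-1$ projectors of the form
$\Pi_k(x^n)$. The dimension of a sum of subspaces is at most the sum of
their dimensions, so the first part of (\ref{elem}) gives
\[
\tr Q\ \leq\ (J_k-1)\,2^{n(S(W_k|P)+\delta)}\ \leq\ 2^{n(S(PW_k)-2\delta)}.
\]
The second part of (\ref{elem}), with $\theta=2^{-n(S(PW_k)-\delta)}$,
now gives
\begin{equation}\label{second}
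\E\tr\bigl(W_k^{\otimes n}(\xi)\,Q\bigr)
=\tr\bigl((PW_k)^{\otimes n}Q\bigr)\ \leq\ \beta_k+2^{-n\delta},
\end{equation}
where $\beta_k$ is the sum of the eigenvalues of $(PW_k)^{\otimes n}$
above $\theta$. Let $\mu(y)$ be the eigenvalues of $PW_k$, and draw
$\zeta_1,\dots,\zeta_n$ independently from $\mu$. Then
\[
\beta_k=\Pr\Bigl\{\frac1n\sum_{t=1}^n-\log\mu(\zeta_t)<S(PW_k)-\delta\Bigr\},
\]
which also tends to zero by the weak law of large numbers.

\medskip\noindent\emph{Construction of the code:}\smallskip

Go through the pairs in $M_1\times M_2$ in any fixed order. On reaching
$m=(m_1,m_2)$, form the following joins over the earlier pairs $m'$,
whose words are already chosen:
\[
Q_1=\bigvee_{m'\text{ earlier},\ m'_2=m_2}\Pi_1(w(m')),
\qquad
Q_2=\bigvee_{m'\text{ earlier},\ m'_1=m_1}\Pi_2(w(m')).
\]
The join $Q_k$ has at most $J_k-1$ terms. By (\ref{first}) and
(\ref{second}), the function
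\[
f(x^n)=\sum_{k=1}^2
\tr\Bigl(W_k^{\otimes n}(x^n)\,\bigl(\id-\Pi_k(x^n)+Q_k\bigr)\Bigr)
\]
satisfies
$\E f(\xi)\leq\varepsilon_n:=\sum_{k}(\alpha_k+\beta_k+2^{-n\delta})$.
Choose a word $w(m)$ with $f(w(m))\leq\varepsilon_n$, and set
\[
D^{(k)}_m=\bigl(Q_k\vee\Pi_k(w(m))\bigr)-Q_k\ \geq\ 0,\qquad k=1,2.
\]

For fixed $m_2$, the sum of the operators $D^{(1)}_{(m_1,m_2)}$
telescopes to the projector $\bigvee_{m_1}\Pi_1(w(m_1,m_2))$. The same
happens for node~2, so (\ref{povm}) holds. A join dominates each of its
terms, so $D^{(k)}_m\geq\Pi_k(w(m))-Q_k$, which is (\ref{key}). Hence
\[
e_1(m)+e_2(m)\ \leq\ f(w(m))\ \leq\ \varepsilon_n
\qquad\text{for every }m .
\]
The bound $\varepsilon_n$ does not depend on $m$ and tends to zero. Since
$P$ and $\delta$ were arbitrary, every pair in $\mathcal R$ is achievable
under (a).
\end{proof}

\begin{remark}
A union bound would put the sum of the competing projectors in place of
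their join $Q_k$. Estimate (\ref{second}) would then charge the atypical
weight $\beta_k$ once for each of exponentially many competitors. The
sandwiching in \cite{BCD} prevents this, at the price of the gentle
measurement lemma. A join is at most $\id$, so here $\beta_k$ is charged
only once.
\end{remark}

\begin{remark}
Allowing the relay to send mixtures of words does not enlarge the region.
Keep the decoders and replace each mixture by a word that minimizes
$e_1(m)+e_2(m)$. A code that met (c) with $\varepsilon$ then meets it
with $2\varepsilon$.
\end{remark}

\begin{remark}
In \cite{BCD} the region of the whole decode-and-forward protocol is
obtained by intersecting $\mathcal R$ with the multiple-access region.
That step is unaffected, and it remains a statement about average error.
Even for classical multiple-access channels the maximal-error region can
be smaller \cite{Du}.
\end{remark}

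The proof of Theorem~\ref{main} is complete, and it quotes entropy
inequalities only in the converse. For a reader who wants to quote none,
we add a second converse. It adapts the type argument of
\cite[Theorem 13]{Wi99}; for classical channels a strong converse is
given in \cite{OSBB}. Since $\mathcal R$ is closed, it can replace the
converse above.

\begin{proposition}
In the setting of Theorem~\ref{main}, let $(R_1,R_2)\notin\mathcal R$ be
nonnegative. For any sequence of $(n,J_1,J_2)$ codes with
$J_k\geq2^{nR_k}$, $k=1,2$, the mean of $\max\{e_1(m),e_2(m)\}$ over all
$m$ tends to 1 as $n\to\infty$.
\end{proposition}

\begin{proof}
By compactness there is a $\delta>0$ such that each $P$ has an index
$k=k(P)$ with $R_k\geq\chi(P;W_k)+3\delta$. Suppose $w(m)$ has type
(empirical distribution) $P$. Put $k=k(P)$,
$\rho=W_k^{\otimes n}(w(m))$, $\sigma=PW_k$, and
\[
\Gamma_P=\{\sigma^{\otimes n}>2^{-n(S(\sigma)+\delta)}\},
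\qquad
\theta_P=2^{-n(S(W_k|P)-\delta)}.
\]
Measure $\rho$ in a product eigenbasis of $\sigma^{\otimes n}$, or in one
of $\rho$ itself. In both cases, minus the logarithm of the observed
eigenvalue is a sum of $n$ independent terms. The factors of $\rho$
average to $\sigma$, so the means of the two sums are $nS(\sigma)$ and
$nS(W_k|P)$. In both cases the second moments of the terms add up to at
most $cn$, where $c$ is the maximum of $\tr(\tau\log^2\tau)$ over the
states $\tau$ on $H_1$ and on $H_2$. With $\gamma=c/(n\delta^2)$,
Chebyshev's inequality gives
\[
\tr\bigl(\rho(\id-\Gamma_P)\bigr)\leq\gamma,
\qquad
\tr\bigl(\rho\{\rho>\theta_P\}\bigr)\leq\gamma .
\]
For $0\leq D\leq\id$ we have
$D\leq2\Gamma_PD\Gamma_P+2(\id-\Gamma_P)$. To see this, apply
$\|a+b\|^2\leq2\|a\|^2+2\|b\|^2$ to $a=\sqrt D\,\Gamma_Pv$ and
$b=\sqrt D\,(\id-\Gamma_P)v$. Together with (\ref{elem}), this yields
\[
1-e_k(m)\ \leq\ 4\gamma+2\theta_P\tr\bigl(\Gamma_PD^{(k)}_m\bigr).
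\]
By (\ref{povm}), the mean of $D^{(k)}_m$ over all $m$ is at most
$\id/J_k$. The pairs whose word has type $P$ therefore contribute at most
$2\theta_P\tr(\Gamma_P)/J_k\leq2\cdot2^{-n\delta}$ to the mean of the
last term. There are at most $(n+1)^{|X|}$ types. So the mean of
$1-\max_ke_k(m)$ is at most $4\gamma+2(n+1)^{|X|}2^{-n\delta}$, which
tends to zero.
\end{proof}

\end{document}
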